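\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vk}{\mathrm{vk}}

\title{Information-Theoretic Accountable PIR from Two Dishonest, Non-Communicating Servers with a Short Reusable Key}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private information retrieval (PIR) scheme is accountable if the client either obtains the correct file or names a server that cheated. We give one-round accountable schemes for two servers that may both be dishonest and computationally unbounded, provided that they never communicate. The client keeps a short secret key and reuses it, unchanged, until the first accusation. The key is computed from the database, or obtained in one initial round in which at least one server is honest. For $m$ sufficiently long files of $L$ bits, the total communication is $(2+o(1))L$ and the key is polylogarithmic in the database size. For one-bit files, with no restriction on server time, key and communication are $2^{O((\log\log m)^2)}$. The last three size bounds hide factors polynomial in the security parameter and in the logarithm of the number of retrievals. Both schemes remain statistically private when the servers learn the client's verdict. More generally, we make any perfectly correct one-round PIR scheme with two or more servers accountable, as long as the servers do not all collude.
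\end{abstract}

\section{Introduction}

In \emph{private information retrieval} (PIR)~\cite{CGKS}, $k$ servers hold files $x_1,\ldots,x_m$ of $L$ bits each. A client reads $x_i$, and no $t$ servers learn anything about $i$. For one-bit files the cost of interest is the total communication. With two servers it was reduced to $m^{o(1)}$ by Dvir and Gopi~\cite{DG}, and recently to $2^{O((\log\log m)^2)}$ by Ball, Podolskii and Prior~\cite{BPP}. For long files the usual measure is the download rate, whose optimum tends to $1-t/k$ as $m$ grows~\cite{SJ}.

Servers may also lie. Kruglik, Dau, Kiah and Wang~\cite{KDKW} distinguish three levels of protection.
\begin{itemize}
\item \emph{Verifiability.} A wrong file is rejected.
\item \emph{Accountability.} The client also learns who cheated.
\item \emph{Byzantine resistance.} The client still gets the right file.
\end{itemize}
They construct two-server verifiable schemes, observe that the known accountable schemes depend on computational assumptions and a trusted setup, and ask for an extension to accountability.

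Information-theoretic verifiability has been studied in~\cite{KZ,KDKWZ,EKN,AB,KQZ}. These schemes need an honest server, and with two servers they do not tell which one lied. Byzantine-resistant schemes such as~\cite{BU} need an honest majority. Schemes that identify cheaters without such a majority, or that tolerate cheating by all servers, use cryptography~\cite{ZS,Cao,Colombo}.

There is a reason to expect that cryptography is needed. If no server is trusted, the client must remember something about the database. Naor and Rothblum~\cite{NR} proved that a client who keeps $a$ secret bits, and reads $b$ bits per access, can authenticate an $N$-bit memory against an unbounded adversary only if $ab=\Omega(N)$. Their adversary, however, sees all accesses. In multi-server PIR one already assumes that nobody does.

In this paper we show that this assumption suffices for accountability with a short key. Let $Q$ be a bound on the number of retrievals, let $2^{-\lambda}$ be the allowed probability of a failure in any of them, and put
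\[
\Lambda=\lambda+\lceil\log(QmL)\rceil .
\]
All servers may cheat, but they form at least two groups that do not communicate, either during or between retrievals. The indices are fixed in advance, and the client stops at its first accusation. We prove the following.
\begin{itemize}
\item Every perfectly correct one-round scheme can be made accountable with polynomial overhead in communication. The servers, the privacy threshold and the single round are kept (Theorem~\ref{th:general}).
\item For linear schemes the overhead is additive. For fixed $t<k$, a key of $O(\Lambda\log^2(mL))$ bits gives total communication $L/(1-t/k)+O(m\Lambda\log^2(mL))$ (Theorem~\ref{th:linear} and Corollary~\ref{cor:rate}).
\item With two servers, the verdict can be announced without revealing the indices, even if both servers cheat. The total communication is $(2+o(1))L$ if $L/(m\Lambda\log^2(mL))\to\infty$, and $\Lambda^{O(1)}2^{O((\log\log m)^2)}$ if $L=1$ (Theorem~\ref{th:two}).
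\item With two servers, no trusted party is needed to create the key, if one server is honest in a single initial round (Theorem~\ref{th:setup}).
\end{itemize}
In Theorem~\ref{th:general} and in the scheme for $L=1$, the servers may need time exponential in the query length. The schemes for long files run in polynomial time.

Our main tool builds on two known ideas. The first is to store the value of a polynomial at a secret point and to ask for a line through that point, as in streaming proofs~\cite{CCMTV}. Two such lines reveal the point. Reuse has been achieved with homomorphic encryption~\cite{CKLR}, or unconditionally at square-root cost~\cite{SAA}. The second idea, from the one-round refereed games of Feige and Kilian~\cite{FK} (see also~\cite{CRR}), is to test each prover against the other at hidden points. There the referee has the input. The new ingredient is a \emph{secret flag} of affine subspaces. One server works only in the subspaces of odd dimension, and the other only in those of even dimension. A server soon learns its own half of the flag, but its answers are tested at points determined by the other half. This is why the key can be reused.

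\section{Preliminaries}

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, take logarithms to base $2$, and assume $m,k\ge2$. The field $\F$ has $q=2^w$ elements. The direction space of an affine subspace $W$ is denoted by $\vec W$. The \emph{multilinear extension} of a table indexed by $\{0,1\}^v$ is the unique multilinear polynomial that agrees with it. We identify indices with binary strings and pad tables with zeros.

\subsection{Base Schemes}
A \emph{base scheme} is a perfectly correct one-round PIR scheme for honest servers. The client samples queries $\sigma_1,\ldots,\sigma_k$ from $i$. Server $S_j$ returns an answer $\pi_j$ determined by $\sigma_j$ and the database $\x$, and the client reconstructs $x_i$. Queries and answers have fixed lengths. The scheme is \emph{$t$-private} if the joint distribution of any $t$ queries does not depend on $i$.

A base scheme is \emph{linear} if the database is arranged as a matrix $X\in\F^{M\times\ell}$ with $M\ge2$, the query $\sigma_j$ specifies a matrix $G_j$ with $M$ columns, and $\pi_j=G_jX$.

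\subsection{PIR Model}
\begin{definition}[Keyed scheme]
A keyed scheme has four algorithms.
\begin{itemize}
\item $\texttt{KeyGen}(\x)$ gives the client a secret key $\vk$. The servers get nothing.
\item $\texttt{QueriesGen}(i,\vk)$ samples one query for each server, with fresh coins.
\item $\texttt{AnswerGen}$ computes a server's answer from its query and $\x$.
\item $\texttt{Verify}$ takes the key, the coins and the answers. It outputs a file or a symbol $\perp_j$, which \emph{accuses} $S_j$.
\end{itemize}
The output must be $x_i$ whenever all answers are as prescribed. The scheme is \emph{$t$-private} if, for every value of $\vk$, the joint distribution of any $t$ queries does not depend on $i$.
\end{definition}

An answer is a list of \emph{items} of fixed formats. A missing or malformed item is read as zero. An item is \emph{false} if it differs from the prescribed one.

\begin{definition}[Security experiment]
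Fix a database, indices $i_1,\ldots,i_Q$, and a partition of the servers into at least two \emph{groups}. The client does not know the partition. The groups have arbitrary strategies and share a random string that is independent of the client's coins.
\begin{itemize}
\item The client obtains $\vk$ and retrieves $i_1,\ldots,i_Q$ in turn.
\item Each group answers as a function of the shared string and of all queries that its members have received.
\item The client stops at the first accusation. The \emph{verdict} consists of the number of that retrieval and the accused server, or is ``none''. It is announced to all servers.
\end{itemize}
\end{definition}

\begin{definition}[Accountability]
The client \emph{fails} if it outputs a wrong file, or accuses a server whose group has sent no false item. A scheme is \emph{$(Q,\epsilon)$-accountable} if the client fails with probability at most $\epsilon$ in every such experiment.
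\end{definition}

For $k=2$ each server is its own group, so an accusation must name a server that actually lied. Without a key this is impossible for $\epsilon<1/2$. Indeed, let the two servers follow the protocol on databases that differ in $x_i$. Either database could be the true one, and every output is a failure in at least one of these two cases.

\begin{definition}[Verdict privacy]
A two-server scheme is \emph{$(Q,\epsilon)$-verdict-private} if, for all databases and strategies, the views of a server under any two index sequences have statistical distance at most $\epsilon$. A view consists of the shared string, the queries received and the verdict.
\end{definition}

Until the client stops, the servers learn from it only that it has not stopped. In the proofs we therefore sample the queries of all $Q$ retrievals in advance, and let the groups answer all of them as if no accusation had occurred. The real experiment is a prefix of this one. We also fix the shared string. The answers of a group are then a function of its own queries.

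\section{Our Constructions}

We first give a reusable way to evaluate a polynomial. Sections~\ref{sec:general} and~\ref{sec:linear} use it to test the answers of a base scheme. Section~\ref{sec:verdict} adds verdict privacy, and Section~\ref{sec:setup} obtains the key from the servers.

\subsection{A Reusable Check for Polynomials}\label{sec:check}

Two servers, called the \emph{lead} and the \emph{witness}, hold a polynomial $P$ over $\F$ in $v\ge1$ variables, of total degree at most $d$. The client wants $P(y)$ for a \emph{target} $y\in\F^v$.

\begin{itemize}
\item \texttt{KeyGen}: Choose a uniformly random \emph{flag}, that is, a chain of affine subspaces
\[
\{r\}=W_0\subset W_1\subset\cdots\subset W_v=\F^v,\quad \dim W_s=s.
\]
Store the flag and $c_0=P(r)$.
\item \texttt{QueriesGen}: Put $p_v=y$. For each $s\in[v]$, choose $p_{s-1}\in W_{s-1}$ and $\tau_s\in\F\setminus\{0\}$ uniformly and independently, and put
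\[
u_s=(p_{s-1}-p_s)/\tau_s .
\]
Send the \emph{level-$s$ line} $(p_s,u_s)$ to the lead if $v-s$ is even, and to the witness otherwise.
\item \texttt{AnswerGen}: For each line received, return the polynomial $\varphi_s(Z)=P(p_s+Zu_s)$, as one item of $d+1$ coefficients.
\item \texttt{Verify}: Let $\hat\varphi_s$ be the polynomials received. For $s=1,\ldots,v$ in turn, accuse the sender of $\hat\varphi_s$ and stop if $\hat\varphi_s(\tau_s)\ne c_{s-1}$. Otherwise put $c_s=\hat\varphi_s(0)$. If all levels pass, return $c_v$.
\end{itemize}

We call one execution a \emph{check}. The key has at most $(v+1)^2$ field elements. If $d=v$, a check communicates at most $4v^2$ field elements. The target occurs only in the level-$v$ line, so the messages to the witness do not depend on it.

Note that $\varphi_s(0)=P(p_s)$ and $\varphi_s(\tau_s)=P(p_{s-1})$. Say that $\hat\varphi_s$ \emph{escapes} if it is false but $\hat\varphi_s(\tau_s)=\varphi_s(\tau_s)$. Induction on $s$ gives the following two facts. If no polynomial is false, the check returns $P(y)$. If some polynomial is false and none escapes, the check accuses the sender of the false polynomial of lowest level.

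\begin{lemma}\label{lem:flag}
Run $R$ checks with the same flag and independent coins. Let $\omega$ be a random variable that determines the targets and is independent of the flag and of these coins. Suppose that the polynomials sent by each server are functions of $\omega$ and of the lines sent to that server in the $R$ checks. Then some polynomial escapes with probability at most $Rv(d+3)/q$.
\end{lemma}

\begin{proof}
Fix a level $s$, and put $W_{-1}=\emptyset$. We bound the probability of an escape at this level by $R(d+3)/q$.

Let $\mathcal D$ consist of $\omega$, all subspaces $W_a$ with $a\ne s-1$, and, for every check, all $p_a$ with $a\ne s-1$ and all $\tau_a$ with $a\ne s$. Given $\mathcal D$, the subspace $W_{s-1}$ is uniform in the set $\mathcal H$ of affine hyperplanes of $W_s$ that contain $W_{s-2}$. This set has $q$ members if $s=1$ and $q+1$ otherwise. Every point of $W_s\setminus W_{s-2}$ lies in exactly one member.

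The server in charge of level $s$ receives the levels $a\equiv s\pmod 2$. For such $a\ne s$, the line is computed from $p_a$, $p_{a-1}$ and $\tau_a$, which all belong to $\mathcal D$. So the answers of this server are functions of $\mathcal D$ and of the $R$ vectors $u_s$.

We now replace these vectors by vectors that carry no information about $W_{s-1}$. If $p_s\notin W_{s-1}$, the map
\begin{equation}\label{eq:bij}
(p,\tau)\mapsto (p-p_s)/\tau
\end{equation}
is a bijection from $W_{s-1}\times(\F\setminus\{0\})$ onto $\vec W_s\setminus\vec W_{s-1}$. Hence each check may sample $(p_{s-1},\tau_s)$ as follows, with no change in distribution. Draw a fresh uniform $u^*\in\vec W_s$. If $p_s\notin W_{s-1}$ and $u^*\notin\vec W_{s-1}$, take the preimage of $u^*$ under~\eqref{eq:bij}, so that $u_s=u^*$. Otherwise draw $(p_{s-1},\tau_s)$ afresh.

Call a check \emph{degenerate} if
\begin{enumerate}
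\item $p_s\in W_{s-1}$, or
\item $u^*\in\vec W_{s-1}$, or
\item the set $p_s+\F u^*$ meets $W_{s-2}$.
\end{enumerate}
The first event has probability $1/q$. For $s<v$ this holds because $p_s$ is uniform in $W_s$, and for $s=v$ because $W_{v-1}$ is a uniform hyperplane independent of the target. The second event has probability $1/q$. The third is impossible for $s=1$. For $s\ge2$, if it occurs without the first, then $u^*$ lies in the direction space of the affine span of $W_{s-2}\cup\{p_s\}$. That space has dimension $s-1$, so this has probability at most $1/q$. Thus some check is degenerate with probability at most $3R/q$.

Run the server's strategy with $u^*$ in place of $u_s$ in every check, and let $\varphi^*$ be its level-$s$ polynomial in a given check. Condition on $\mathcal D$ and on all the vectors $u^*$. This fixes $\varphi^*$ and leaves $W_{s-1}$ uniform in $\mathcal H$. Suppose that $p_s+\F u^*$ misses $W_{s-2}$ and that $\varphi^*(Z)\ne P(p_s+Zu^*)$. The two polynomials agree for at most $d$ values $z$. Each of the corresponding points $p_s+zu^*$ lies in exactly one member of $\mathcal H$. So $W_{s-1}$ contains one of them with probability at most $d/q$.

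If no check is degenerate, the real answers are the polynomials $\varphi^*$. An escape at level $s$ then implies the event just bounded, with $z=\tau_s$, in one of the $R$ checks. This gives $3R/q+Rd/q$. Summing over the levels proves the lemma.
\end{proof}

\subsection{Accountability for Every Base Scheme}\label{sec:general}

Let $\Pi$ be a base scheme with queries of at most $U\ge1$ bits and answers of at most $D$ bits. Put $v=U+\lceil\log D\rceil$. Let $P_j$ be the multilinear extension of the table whose entry $(\sigma,b)$ is bit $b$ of the answer of $S_j$ to the query $\sigma$. The scheme $\Pi^{\rm gen}$ is as follows.

\begin{itemize}
\item \texttt{KeyGen}: For every ordered pair $(j,j')$ with $j\ne j'$, generate an independent key for $P_j$, with lead $S_j$ and witness $S_{j'}$.
\item \texttt{QueriesGen}: Send the queries $\sigma_j$ of $\Pi$. For every pair $(j,j')$ and every $b\in[D]$, also send the lines of a check with target $(\sigma_j,b)$.
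\item \texttt{AnswerGen}: Return the requested polynomials, and $\pi_j$ as one further item.
\item \texttt{Verify}: Process all checks in a fixed order. Then, for $j=1,\ldots,k$, compare the received $\hat\pi_j$ with the $D$ values returned for each pair $(j,j')$, and accuse $S_j$ if they differ. Stop at the first accusation. If there is none, reconstruct as in $\Pi$.
\end{itemize}

Items are ordered by retrieval, and within a retrieval in the order in which \texttt{Verify} examines them.

\begin{theorem}\label{th:general}
If $\Pi$ is a $t$-private base scheme, then $\Pi^{\rm gen}$ is $t$-private and $(Q,\epsilon)$-accountable with
\[
\epsilon=k^2QDv(v+3)/q .
\]
Its key has at most $k^2(v+1)^2w$ bits, and it adds at most $4k^2Dv^2w$ bits of communication. For $k=2$, the following also holds with probability at least $1-\epsilon$.
\begin{itemize}
\item[$(*)$] If any item is false, the client accuses the sender of the first false item, in the retrieval that contains it.
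\end{itemize}
\end{theorem}

\begin{proof}
Correctness and the sizes follow from Section~\ref{sec:check} with $d=v$. The key and the coins of the checks are independent of the base queries. Once they are fixed, everything sent to $S_j$ is a function of $\sigma_j$, since a target affects only the message to the lead. This proves $t$-privacy.

Call a pair \emph{split} if its servers belong to different groups. Lemma~\ref{lem:flag} applies to a split pair with $R=QD$, where $\omega$ consists of all the client's randomness except the flag and the check coins of that pair. So with probability at least $1-\epsilon$, no polynomial of a split pair escapes. Assume this from now on.

Consider an accusation made by a check or comparison of the pair $(j,j')$. If the pair is not split, the accused is in the group that contains both servers. One of the two sent a false item, since otherwise all tests of the pair would pass. If the pair is split, a check accuses only the sender of a false polynomial. Checks that do not accuse return true values, so the comparison accuses $S_j$ exactly when $\hat\pi_j$ is false. In neither case does the accusation cause a failure.

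There are at least two groups, so every $j$ belongs to a split pair $(j,j')$. If no accusation is made, every $\hat\pi_j$ is therefore true and the output is $x_i$. For $k=2$ both pairs are split. All tests before the first false item pass, and the test of that item does not. This proves $(*)$.
\end{proof}

\subsection{Additive Overhead for Linear Schemes}\label{sec:linear}

Checking every bit of a long answer ruins the download rate. As in~\cite{KDKW}, we use a homomorphic hash instead, but an unconditional one. For a row vector $z\in\F^\ell$ and $\kappa\in\F^{\lceil\log\ell\rceil}$, let $H_\kappa(z)$ be the value at $\kappa$ of the multilinear extension of $z$. We apply $H_\kappa$ to matrices row by row, so that $H_\kappa(GX)=G\,H_\kappa(X)$.

Let $\Pi$ be linear, and put $v=\lceil\log M\rceil+\lceil\log\ell\rceil$. Let $P$ be the multilinear extension of $X$. For $a\in[M]$, the value $P(a,\kappa)$ is entry $a$ of $H_\kappa(X)$. The scheme $\Pi^{\rm lin}$ is as follows. The server under test is now the witness, so that it does not see $\kappa$.

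\begin{itemize}
\item \texttt{KeyGen}: For every ordered pair $(j,j')$ with $j\ne j'$, generate an independent key for $P$, with lead $S_{j'}$ and witness $S_j$.
\item \texttt{QueriesGen}: Send the queries of $\Pi$. For every pair, choose a fresh uniform $\kappa$ and send the lines of $M$ checks with targets $(a,\kappa)$, $a\in[M]$.
\item \texttt{AnswerGen}: Return the requested polynomials and $\pi_j=G_jX$.
\item \texttt{Verify}: Proceed as in $\Pi^{\rm gen}$. The comparison for the pair $(j,j')$ is now $H_\kappa(\hat\pi_j)=G_jc$, where $c\in\F^M$ lists the values returned by its checks.
\end{itemize}

\begin{theorem}\label{th:linear}
If $\Pi$ is a $t$-private linear base scheme, then $\Pi^{\rm lin}$ is $t$-private and $(Q,\epsilon)$-accountable with
\[
\epsilon=k^2QMv(v+4)/q .
\]
Its key has at most $k^2(v+1)^2w$ bits, and it adds at most $4k^2Mv^2w$ bits of communication. For $k=2$, property $(*)$ holds with probability at least $1-\epsilon$.
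\end{theorem}

\begin{proof}
Correctness follows from the linearity of $H_\kappa$, and the sizes from Section~\ref{sec:check}. The added messages are independent of the base queries, which gives privacy.

By Lemma~\ref{lem:flag} with $R=QM$, a polynomial of a split pair escapes with probability at most $k^2QMv(v+3)/q$. For a split pair $(j,j')$, the point $\kappa$ occurs only in messages to $S_{j'}$. It is therefore independent of all queries to the group of $S_j$, and hence of $\hat\pi_j-\pi_j$. If this difference has a nonzero row, the Schwartz--Zippel lemma shows that its hash vanishes with probability at most $v/q$. Over all pairs and retrievals this adds at most $k^2Qv/q$.

Outside these events, the comparison of a split pair accuses $S_j$ exactly when $\hat\pi_j$ is false. The last two paragraphs of the proof of Theorem~\ref{th:general} now apply.
\end{proof}

Since $2^v\le4M\ell$, an honest server can restrict $P$ to a line in polynomial time.

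\begin{corollary}\label{cor:rate}
For fixed $1\le t<k$ there is a $t$-private, $(Q,2^{-\lambda})$-accountable $k$-server scheme with a key of $O(\Lambda\log^2(mL))$ bits and total communication
\[
\frac{L}{1-t/k}+O\bigl(m\Lambda\log^2(mL)\bigr).
\]
\end{corollary}

\begin{proof}
We use the usual secret-sharing scheme (see~\cite{BR}). Give each file $k-t$ rows of $X$, so that $M=m(k-t)$ and $\ell=\lceil L/((k-t)w)\rceil$. The client forms a polynomial of degree less than $k$ with coefficients in $\F^M$. Its $k-t$ lowest coefficients are the unit vectors of the rows of $x_i$, and the other $t$ are uniform. The queries are its values at $k$ distinct nonzero points. Any $t$ of them are uniform, and interpolating the answers yields $x_i$. This scheme communicates $k(M+\ell)w$ bits. Apply Theorem~\ref{th:linear} with $w$ a sufficiently large constant multiple of $\Lambda$, and note that $v=O(\log(mL))$.
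\end{proof}

\begin{remark}
The notion in~\cite{KDKW} asks the client to identify every server that gives a wrong answer, when up to $k-1$ servers collude and the others are honest. To obtain it, let the client finish the tests of all pairs in the current retrieval, omitting a comparison if a check of that pair has made an accusation. Outside the events excluded above, an honest server is never accused. A server with a false $\hat\pi_j$ is always accused, by a check or by the comparison of its pair with an honest server.
\end{remark}

\subsection{Privacy of the Verdict}\label{sec:verdict}

From now on $k=2$. A verdict can leak the index, which is known as a selective-failure attack~\cite{Colombo}. With one cheating server, it is enough to detect every false item. With two it is not. Suppose that the base queries are additive shares of the $i$-th unit vector over $\F_2$, and that each server lies when its first query bit is $0$. Then some server lies with probability $1$ if $i=1$, and with probability $1/2$ otherwise. We therefore need a stronger property of the base scheme.

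For a $1$-private base scheme let $\mu_j$ be the distribution of $\sigma_j$. Define $K_i:L^2(\mu_2)\to L^2(\mu_1)$ by
\[
(K_ig)(\sigma_1)=\E[\,g(\sigma_2)\mid\sigma_1\,],
\]
where the queries are generated for the index $i$. Its operator norm is at most $1$. Call the scheme \emph{$\delta$-oblivious} if $\|K_i-K_{i'}\|\le\delta$ for all $i,i'$.

\begin{lemma}\label{lem:verdict}
Apply Theorem~\ref{th:general} or~\ref{th:linear} to a $\delta$-oblivious scheme, and let $I$ be the number of items in one retrieval. The result is $(Q,\,2\epsilon+(QI+1)Q\delta)$-verdict-private.
\end{lemma}

\begin{proof}
Let $\nu\in[QI]\cup\{\infty\}$ be the position of the first false item. Replace the verdict by the one that $(*)$ prescribes for $\nu$. For each index sequence this changes a view with probability at most $\epsilon$.

Fix the key and all coins other than those of the base scheme. The items of $S_j$ are then functions of the list $\Sigma_j$ of its $Q$ base queries, and its modified view is a function of $(\Sigma_j,\nu)$. For a value $a$ and a set $T$, the event $\{\nu=a,\ \Sigma_j\in T\}$ imposes separate conditions on the two servers. So its indicator is $f(\Sigma_1)g(\Sigma_2)$, with $f$ and $g$ taking values in $\{0,1\}$. Its probability is
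\[
\bigl\langle f,(K_{i_1}\otimes\cdots\otimes K_{i_Q})g\bigr\rangle .
\]
Changing the indices one at a time changes this by at most $Q\delta$ in total. Every event determined by $(\Sigma_j,\nu)$ is a disjoint union of $QI+1$ such events. Averaging over the fixed randomness completes the proof.
\end{proof}

We give two oblivious base schemes. The first has download rate $n/(2n+1)$. Its analysis is a Fourier computation of the kind that is standard for subspace inclusion graphs.

\begin{lemma}\label{lem:matrix}
For every $n\ge1$ there is a linear $2q^{-1/2}$-oblivious scheme in which $M=mn$, and $G_1$ and $G_2$ have $n+1$ and $n$ rows respectively.
\end{lemma}

\begin{proof}
Give each file $n$ rows of $X$, and let $E_i\in\F^{n\times M}$ select the rows of $x_i$. Choose a uniform $G_1\in\F^{(n+1)\times M}$ and a uniform $C\in\F^{n\times(n+1)}$ of rank $n$. Put $G_2=CG_1+E_i$. Each query is uniform, and $x_i=G_2X-C(G_1X)$.

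Let $\psi$ be a nontrivial additive character of $\F$. The functions $\chi_A(G)=\psi(\operatorname{tr}(A^TG))$ form an orthonormal basis on the matrices of a given shape, and
\[
K_i\chi_A=\chi_A(E_i)\,\E_C\,\chi_{C^TA}.
\]
For a subspace $V\subseteq\F^M$ of dimension $\rho\le n$, let $\mathcal A_V$ and $\mathcal B_V$ be the sets of matrices with row space $V$ that have $n$ and $n+1$ rows respectively. If $A\in\mathcal A_V$, then $C^TA\in\mathcal B_V$. The distribution of $C^TA$ is invariant under left multiplication by $\mathrm{GL}_{n+1}(\F)$, which is transitive on $\mathcal B_V$. So it is uniform there.

Thus $K_i$ maps every $\chi_A$ with $A\in\mathcal A_V$ to a multiple of modulus one of the same function, namely the average of $\chi_B$ over $B\in\mathcal B_V$. This function has norm $|\mathcal B_V|^{-1/2}$. The squared norm of $K_i$ on the span of these $\chi_A$ is therefore
\[
\frac{|\mathcal A_V|}{|\mathcal B_V|}=\prod_{a=0}^{\rho-1}\frac{q^n-q^a}{q^{n+1}-q^a}\le q^{-\rho}.
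\]
Different subspaces $V$ give orthogonal spans with orthogonal images. Hence $K_i$ has norm at most $q^{-1/2}$ on functions of mean zero. All $K_i$ agree on constants, and the lemma follows.
\end{proof}

The second scheme works with any PIR for one-bit files. It combines Reed--Muller decoding along a curve with dummy queries. Related devices appear in PIR from anonymity~\cite{IKOS} and in protection against bounded-communication leakage~\cite{GIMSS}.

\begin{lemma}\label{lem:amplify}
Suppose that for every $N$ there is a $1$-private two-server base scheme for $N$ one-bit files with total communication $c(N)$. Let $w\ge1$ and $h=w+\lceil\log m\rceil$. Then there is a $2^{1-w}$-oblivious scheme for $m$ one-bit files with total communication $h^{O(1)}c((mh)^5)$.
\end{lemma}

\begin{proof}
Take a field $\mathbb K$ of size $2^e$ with $h^3<2^e\le2h^3$, and put $n=\lceil\log_hm\rceil<h$. Identify the indices with points $y_1,\ldots,y_m$ of a grid of side $h$ in $\mathbb K^n$. Interpolate the database by a polynomial of degree less than $h$ in each variable. Its total degree is less than $h^2$. Its table of values has $e2^{en}\le e\,h^{4n}\le(mh)^5$ bits. The given scheme will be run on this table, and $\mu_1,\mu_2$ denote its query distributions.

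To retrieve $x_i$, the client chooses a uniform curve $\gamma:\mathbb K\to\mathbb K^n$ of degree at most $w$ with $\gamma(0)=y_i$. It reads the table at $\gamma(z)$ for $h^3$ fixed nonzero values $z$. The restriction to the curve has degree less than $h^3$, so these values determine $x_i$. Any $w$ of the points read are uniform and independent.

This requires $b=eh^3$ bits of the table. The bit in position $\alpha$ is read by sending each server a list of $2b$ queries. One uniformly chosen slot of the two lists holds a pair of queries for $\alpha$. All other entries are independent samples from $\mu_1$ and $\mu_2$. Whatever the positions are, $S_j$ receives $2b^2$ independent samples from $\mu_j$. This proves privacy and the bound on communication.

Write the conditional expectation operator of one pair of lists as $J+\Delta_\alpha$, where $J$ maps a function to its mean. We claim that $\|\Delta_\alpha\|\le1/(2b)$. Both $\Delta_\alpha$ and its adjoint vanish on constants, so it suffices to consider functions $f,g$ of mean zero. Let $f_a$ and $g_a$ be their conditional expectations given slot $a$. The $f_a$ are projections of $f$ onto mutually orthogonal subspaces, and the same holds for $g$. Conditioning on the chosen slot and using Cauchy--Schwarz twice gives
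\[
|\langle f,\Delta_\alpha g\rangle|\le\frac1{2b}\sum_{a=1}^{2b}\|f_a\|\,\|g_a\|\le\frac{\|f\|\,\|g\|}{2b}.
\]

Let $\alpha_1,\ldots,\alpha_b$ be the positions read. The operator of the whole scheme is
\[
K_i=\E_\gamma\bigotimes_{a=1}^b\,(J+\Delta_{\alpha_a}).
\]
Expand the product. A term with at most $w$ factors $\Delta$ involves at most $w$ points of the curve, so its expectation does not depend on $i$. The remaining terms have total norm at most
\[
\sum_{a>w}\binom ba(2b)^{-a}\le\sum_{a>w}2^{-a}=2^{-w}.
\]
Hence $\|K_i-K_{i'}\|\le2^{1-w}$.
\end{proof}

For one-bit files we use the following result~\cite[Theorem~22]{BPP}. For every $N$ there is a one-round two-server PIR scheme for $N$ bits with perfect correctness, perfect privacy and total communication $2^{O((\log\log N)^2)}$.

\begin{theorem}\label{th:two}
There are one-round two-server keyed schemes that are $1$-private, $(Q,2^{-\lambda})$-accountable and $(Q,2^{-\lambda})$-verdict-private, with the following costs.
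\begin{enumerate}
\item[(a)] If $\theta=m\Lambda\log^2(mL)/L$ is at most $1$, the key has $O(\Lambda\log^2(mL))$ bits and the total communication is $(2+O(\theta^{1/3}))L$ bits.
\item[(b)] If $L=1$, the key and the total communication have $\Lambda^{O(1)}2^{O((\log\log m)^2)}$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w=c_1\Lambda$ for a large integer constant $c_1$.

(a) Apply Theorem~\ref{th:linear} to the scheme of Lemma~\ref{lem:matrix}, with $n=\lceil\theta^{-1/3}\rceil$ and $\ell=\lceil L/(nw)\rceil$. Then $n\le2L$, $v=O(\log(mL))$ and $I=2Mv+2$. The errors in Theorem~\ref{th:linear} and Lemma~\ref{lem:verdict} are at most $(QmL)^{O(1)}2^{-w/2}$, with an exponent that does not depend on $c_1$. They are at most $2^{-\lambda}$ once $c_1$ is large. The base answers have
\[
(2n+1)\ell w\le(2+1/n)L+(2n+1)w
\]
bits. The base queries and the checks have $O(n^2mw+nmv^2w)=O(n^2\theta L)$ bits. Both $1/n$ and $n^2\theta$ are $O(\theta^{1/3})$.

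(b) Apply Lemma~\ref{lem:amplify} to the scheme of~\cite{BPP}, and then apply Theorem~\ref{th:general}. The quantities $U$, $D$ and $I$ are at most $(mh)^{O(1)}$, so both errors are at most $(Qmh)^{O(1)}2^{-w}$. Since $h\le(c_1+1)\Lambda$, they are at most $2^{-\lambda}$ once $c_1$ is large. The key and the communication are polynomial in $h$ and $c((mh)^5)$. The latter is $O(1)\cdot2^{O((\log\log m)^2)}$ if $h\le m$, and $h^{O(1)}$ otherwise.
\end{proof}

\subsection{Obtaining the Key from the Servers}\label{sec:setup}

The client can sample the two flags by itself. Only the value $P(r)$ of each flag depends on the database. For a given flag, let $S$ be the server in charge of the odd levels and $S'$ the other one. The point $r$ has to be hidden only from $S$. This allows the following initial round, run for both flags in parallel.

\begin{itemize}
\item The client chooses $p\in\F^v$ and $\tau\in\F\setminus\{0\}$ uniformly, and puts $u=(p-r)/\tau$. It sends $p$ to $S$ and $(r,u)$ to $S'$.
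\item $S$ returns $P(p)$, and $S'$ returns $\varphi(Z)=P(r+Zu)$.
\item If $\hat\varphi(\tau)$ equals the value sent by $S$, the client stores $\hat\varphi(0)$. Otherwise it aborts without an accusation.
\end{itemize}

\begin{theorem}\label{th:setup}
Let $k=2$, replace \texttt{KeyGen} by this round, and suppose that at least one server answers it honestly. Then Theorems~\ref{th:general} and~\ref{th:linear} and Lemma~\ref{lem:verdict} hold with $\epsilon$ increased by $2v/(q-1)$, and Theorem~\ref{th:two} holds as stated. An abort in this round ends the experiment and is not counted as a failure. Both servers may remember the round and cheat afterwards.
\end{theorem}

\begin{proof}
If $S'$ is honest, a stored value is correct. Suppose that $S$ is honest. The vector $u$ is uniform and independent of $\tau$ and the flag, so $\tau$ is uniform given the view of $S'$. A false polynomial of degree at most $v$ therefore passes with probability at most $v/(q-1)$. There are two flags.

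It remains to see that Lemma~\ref{lem:flag} still applies. Its proof treats one level, and hence one server, at a time. For a level of $S$, add $p$ to $\omega$. For a level of $S'$, add $u$ to $\omega$. Each of these is, on its own, independent of the flag. The levels $s$ of $S'$ are even, so $s-1\ne0$ and $r$ already belongs to $\mathcal D$. Finally, the round does not depend on the indices. In Lemma~\ref{lem:verdict} its coins can therefore be fixed together with the key.
\end{proof}

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Scheme & Both may cheat & Names a cheater & Hardness assumption & Stored key & Total communication\\\hline
$\Pi_1$ of~\cite{KDKW} & no & no & none & none & $4L+O(m\lambda)$\\\hline
$\Pi_3$ of~\cite{KDKW} & no & no & discrete logarithm & none & $2L+m\lambda^{O(1)}$\\\hline
One hash per file & yes & yes & none & $O((m+\log L)\Lambda)$ & $2L+O(m\Lambda)$\\\hline
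Corollary~\ref{cor:rate} & yes & yes & none & $O(\Lambda\log^2(mL))$ & $2L+O(m\Lambda\log^2(mL))$\\\hline
Theorem~\ref{th:two}(a), $\theta\le1$ & yes & yes & none & $O(\Lambda\log^2(mL))$ & $(2+O(\theta^{1/3}))L$\\\hline
Theorem~\ref{th:two}(b), $L=1$ & yes & yes & none & $\Lambda^{O(1)}2^{O((\log\log m)^2)}$ & $\Lambda^{O(1)}2^{O((\log\log m)^2)}$\\\hline
\end{tabular}
\caption{Schemes for two non-communicating servers. Sizes are in bits. The last two are also verdict-private.}\label{tab}
\end{table*}

\section{Comparisons}

Table~\ref{tab} compares our two-server schemes with two schemes of~\cite{KDKW}. Those schemes store nothing between retrievals, and they need an honest server in every retrieval. By Theorem~\ref{th:setup}, ours need one only once.

The third row is the folklore solution. The client stores a secret $\kappa$ and the hashes $H_\kappa(x_1),\ldots,H_\kappa(x_m)$, and tests each answer of a linear scheme against them. This is preferable when $m$ is small, and its integrity survives collusion. Its key is linear in $m$, however, in agreement with the bound of Naor and Rothblum~\cite{NR}. Corollary~\ref{cor:rate} has the same asymptotic rate with a key polylogarithmic in $m$.

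The difference is largest for one-bit files. Against an adversary who sees all accesses, the bound of~\cite{NR} forces the key or the download to have $\Omega(\sqrt m)$ bits, even without privacy. Against two separated servers, Theorem~\ref{th:two}(b) makes both quasi-polylogarithmic in $m$ whenever $\lambda$ and $\log Q$ are polylogarithmic. It uses~\cite{BPP} as a black box. A base scheme with polylogarithmic communication would therefore give costs $\Lambda^{O(1)}$.

\section{Conclusion}

Servers that do not communicate can be held accountable unconditionally, in one round and with a short fixed secret key, even when none of them is honest. For sufficiently long files this costs nothing in the asymptotic rate. Three questions remain. The first is whether the factor $m$ can be removed from the additional download in Corollary~\ref{cor:rate}. The second is whether the costs of Theorem~\ref{th:two}(b) can be achieved by polynomial-time servers. The third is to extend verdict privacy to more than two servers.

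\begin{thebibliography}{99}
\bibitem{CGKS} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.
\bibitem{DG} Z.~Dvir and S.~Gopi, ``2-server PIR with subpolynomial communication,'' \emph{J. ACM}, vol.~63, no.~4, 2016.
\bibitem{BPP} M.~Ball, V.~Podolskii, and M.~Prior, ``Quasipolynomial-size private simultaneous messages, improved PIR and LDC,'' arXiv:2612.15483, 2026.
\bibitem{SJ} H.~Sun and S.~A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018.
\bibitem{KDKW} S.~Kruglik, S.~H. Dau, H.~M. Kiah, and H.~Wang, ``Two-server private information retrieval with optimized download rate and result verification,'' in \emph{Proc. ISIT}, 2023.
\bibitem{KZ} P.~Ke and L.~F. Zhang, ``Two-server private information retrieval with result verification,'' in \emph{Proc. ISIT}, 2022.
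\bibitem{KDKWZ} S.~Kruglik, S.~H. Dau, H.~M. Kiah, H.~Wang, and L.~F. Zhang, ``Querying twice to achieve information-theoretic verifiability in private information retrieval,'' \emph{IEEE Trans. Inf. Forensics Security}, 2024.
\bibitem{EKN} R.~Eriguchi, K.~Kurosawa, and K.~Nuida, ``Efficient and generic methods to achieve active security in private information retrieval and more advanced database search,'' in \emph{Proc. EUROCRYPT}, 2024.
\bibitem{AB} B.~Alon and A.~Beimel, ``On the definition of malicious private information retrieval,'' in \emph{Proc. ITC}, 2025.
\bibitem{KQZ} P.~Ke, Y.~Qin, and L.~F. Zhang, ``Information-theoretic authenticated PIR: From PIR-RV to APIR,'' arXiv:2604.22505, 2026.
\bibitem{BU} K.~Banawan and S.~Ulukus, ``The capacity of private information retrieval from Byzantine and colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, 2019.
\bibitem{ZS} L.~F. Zhang and R.~Safavi-Naini, ``Verifiable multi-server private information retrieval,'' in \emph{Proc. ACNS}, 2014.
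\bibitem{Cao} Q.~Cao \emph{et al.}, ``Committed private information retrieval,'' in \emph{Proc. ESORICS}, 2023.
\bibitem{Colombo} S.~Colombo, K.~Nikitin, H.~Corrigan-Gibbs, D.~J. Wu, and B.~Ford, ``Authenticated private information retrieval,'' in \emph{Proc. USENIX Security}, 2023.
\bibitem{NR} M.~Naor and G.~N. Rothblum, ``The complexity of online memory checking,'' \emph{J. ACM}, vol.~56, no.~1, 2009.
\bibitem{CCMTV} A.~Chakrabarti, G.~Cormode, A.~McGregor, J.~Thaler, and S.~Venkatasubramanian, ``Verifiable stream computation and Arthur--Merlin communication,'' in \emph{Proc. CCC}, 2015.
\bibitem{CKLR} K.-M. Chung, Y.~T. Kalai, F.-H. Liu, and R.~Raz, ``Memory delegation,'' in \emph{Proc. CRYPTO}, 2011.
\bibitem{SAA} S.~Sahraei, S.~Avestimehr, and R.~E. Ali, ``Info-Commit: Information-theoretic polynomial commitment,'' arXiv:2002.00559, 2020.
\bibitem{FK} U.~Feige and J.~Kilian, ``Making games short,'' in \emph{Proc. STOC}, 1997.
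\bibitem{CRR} R.~Canetti, B.~Riva, and G.~N. Rothblum, ``Refereed delegation of computation,'' \emph{Inf. Comput.}, vol.~226, 2013.
\bibitem{BR} R.~Bitar and S.~El~Rouayheb, ``Staircase-PIR: Universally robust private information retrieval,'' in \emph{Proc. ITW}, 2018.
\bibitem{IKOS} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai, ``Cryptography from anonymity,'' in \emph{Proc. FOCS}, 2006.
\bibitem{GIMSS} V.~Goyal, Y.~Ishai, H.~K. Maji, A.~Sahai, and A.~A. Sherstov, ``Bounded-communication leakage resilience via parity-resilient circuits,'' in \emph{Proc. FOCS}, 2016.
\end{thebibliography}

\end{document}
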